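# The price of mitigating random consistency: a square law for learning by pure accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The pure accuracy (PA), which coincides with Cohen's kappa, discounts the agreement that a classifier could reach by guessing. It can be learned consistently from independent samples of a fixed population. We ask how much of it can be learned when the population is not fixed in advance, and find that the answer is its square. On every sequence of examples, with any number of classes, an efficient online learner attains the square of the best nonnegative PA in a finite pool of classifiers. This holds at all times and on all members of a given family of subgroups, up to an error that vanishes as minority examples accumulate. The learner draws each prediction at random from its own probability forecast.

For two classes we prove three converses. If the best classifier has a sufficiently small PA $\kappa$, the largest PA that can be guaranteed on long streams of unknown length lies between $\kappa^2$ and $1.21\kappa^2$. If the length and the minority class are known, it is $\Theta(\kappa^2\log^3(1/\kappa))$ as $\kappa\to0$. Finally, among all rules that act on the posterior probability of each instance, probability matching is the only one that attains the square on every population.

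**Keywords** Random consistency · Pure accuracy · Online learning · Probability matching · Minimax value

## 1 Introduction

A forecaster in a desert who announces a dry day every morning is nearly always right and has shown no skill. Wang et al. (2020) call agreement of this kind random consistency. They remove it from the accuracy to obtain the pure accuracy (PA), and propose the PA as an objective for learning. In support they study its optimal rule and its consistency under independent sampling. They close by suggesting that random consistency be analyzed instance by instance.

The obstacle to such an analysis is visible in their optimal rule. Whether a correct answer counts as skill or luck depends on the class distribution of the whole population, and so does the optimal decision threshold. A classifier must often answer before that population is known. The stream of cases may drift, or the results may later be evaluated by hospital, season or age group.

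For the accuracy this causes no loss: a learner can asymptotically match the best of finitely many classifiers on every sequence (Cesa-Bianchi and Lugosi 2006). This paper determines what is possible for the PA. No learner can match the best classifier, or even secure a fixed fraction of its PA. The square can always be secured, and the way to secure it is to guess at random with the right probabilities.

### 1.1 Related work

For independent samples, the consistency of learning with non-decomposable measures was studied by Koyejo et al. (2014) and Narasimhan et al. (2014), and for the PA by Wang et al. (2020). The online guarantees of Busa-Fekete et al. (2015), Kotłowski et al. (2024) and the preprint arXiv:2612.26310 also concern a fixed distribution. Kar et al. (2014) work with convex surrogates.

Vanishing regret is known to fail on adversarial sequences for some nonlinear or constrained objectives (Mannor et al. 2009; Kotłowski et al. 2024). Some objectives also cannot be optimized on overlapping groups at once (Rothblum and Yona 2021). We know of no earlier result that quantifies the attainable PA in either setting.

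Probability matching is a much-studied human behavior that is suboptimal for accuracy (Vulkan 2000). Its population PA is the coefficient $\tau$ of Goodman and Kruskal (1954). The inequality in Lemma 2 below is elementary and is akin to the nearest-neighbor bound of Cover and Hart (1967). What is new is that it can be attained on arbitrary sequences, and the converses.

Our learner uses defensive forecasting (Vovk et al. 2005) with the multiplicative update of Cesa-Bianchi et al. (2007). Its tests are a weak form of multicalibration (Hébert-Johnson et al. 2018; Gopalan et al. 2022). The analysis for a known length uses minimax duality, as in Abernethy et al. (2009), and a martingale in the spirit of Azéma and Yor (1979).

### 1.2 Contributions

The main results are the following.

- For two classes, probability matching is the unique instance-wise rule whose PA is at least the square of the optimum on every population (Theorem 1).
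- For any number of classes, an efficient learner attains this square against a finite pool on arbitrary sequences and subgroups. Its error depends on the imbalance only through the number of minority examples (Theorem 2).
- For two classes and a small benchmark PA, this learner is within a factor $1.21$ of optimal when the length of the stream is unknown (Theorem 3).
- For two classes, knowing the length and the minority class improves the optimal guarantee by a factor of order exactly $\log^3(1/\kappa)$ (Theorem 4). The proof rests on a new martingale inequality.

Section 2 gives the definitions. Section 3 treats instance-wise rules, Sect. 4 the online learner, and Sect. 5 its optimality. Section 6 concludes. The proofs are collected in the Appendix.

## 2 Preliminaries

There are $K\ge2$ classes. A label $y$ is a standard basis vector of $\mathbb R^K$, and a possibly randomized prediction $h$ is a point of the probability simplex $\Delta$. We write $|\cdot|$ for the Euclidean norm and $x_+=\max(x,0)$. A bar denotes the average over a population or over a finite set of rounds.

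### 2.1 The pure accuracy

**Definition 1** (Cohen 1960; Wang et al. 2020) Let $p=\bar y$ and $q=\bar h$. The accuracy, random accuracy and pure accuracy of $h$ are
$$A(h)=\overline{\langle h,y\rangle},\qquad RA(h)=\langle p,q\rangle,\qquad PA(h)=\frac{A(h)-RA(h)}{1-RA(h)}.$$

Put $G(p)=1-|p|^2$. We only evaluate the PA when $G(p)>0$, that is, when at least two classes occur. For $K=2$ we also code labels as $0$ and $1$, so that $p$ and $q$ are the frequencies of the class $1$. Then
$$PA(h)=\frac{2\,\overline{h(y-p)}}{p+(1-2p)q}. \tag{1}$$

**Lemma 1** *We have $1-RA(h)\ge G(p)/2$. For every vector-valued $u$,*
$$\Big|\overline{\langle h-q,u\rangle}\Big|\le(1-RA(h))\sqrt{\overline{|u|^2}/G(p)}.$$
*In particular, $|PA(h)|\le1$.*

### 2.2 The online protocol

In round $t$, the learner sees the predicted labels $e_{t,1},\dots,e_{t,m}$ of $m$ classifiers, called experts, and chooses $f_t\in\Delta$. The environment, which knows $f_t$ and the past, chooses the label $y_t$. The learner's prediction $\hat y_t$ is then drawn from $f_t$, and $y_t$ is revealed. Nothing is assumed about the experts or the labels.

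**Definition 2** Let $K=2$, $\kappa\in(0,1)$ and $\pi>0$. The learner *fails at round $N$* for the target $\lambda$ if, on the first $N$ rounds,
$$\pi\le p\le1-\pi,\qquad \max_i PA(e_i)\ge\kappa,\qquad PA(\hat y)<\lambda .$$
The target is *attainable* if, for every $m$ and $\pi$, some learner has a failure probability that tends to zero as $N\to\infty$, uniformly over environments. Let $V(\kappa)$ be the supremum of the attainable targets.

Define $V_{\rm hor}(\kappa)$ in the same way, except that the learner may depend on the horizon $N$ and the first condition is $\pi\le p\le1/2$.

The learner may know $\kappa$ in both cases. For the accuracy and the F-measure, every target below $\kappa$ is attainable. The reason is that "the measure is at least $\kappa$" is a linear inequality with fixed coefficients, to which standard expert algorithms apply. For the PA the coefficients depend on the unknown $p$.

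## 3 On the random consistency of each instance

Suppose first that the posterior $\eta(x)=\mathbb E[Y\mid X=x]$ is known, but the distribution $\nu$ of $X$ is not. Write $PA^*_\nu$ for the largest PA of any classifier on the population $\nu$.

**Example 1** (Two populations) One population has the posteriors $0.2$ and $0.4$ in equal shares. Another has $0.4$ and $0.6$ in equal shares. Both have $PA^*_\nu=0.2$. An instance with posterior $0.4$ should be called positive in the first and negative in the second. Every deterministic function of the posterior therefore has $PA\le0$ on one of them.

*Probability matching* draws the prediction from $\eta(x)$. In Example 1 it obtains $1/21$ and $1/25$. The second value is exactly $0.2^2$, and it never does worse than the square.

**Lemma 2** *For every $K$ and every population, $PA_\nu(\eta)\ge(PA^*_\nu)^2$.*

One might expect a sharper rule to do better. In fact no other rule meets this bound, even to first order for weak signals.

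**Theorem 1** *Let $K=2$, let the instance space be $[0,1]$, and let $\eta(x)=x$. Let a rule predict the class $1$ with probability $\varphi(x)$, where $\varphi:[0,1]\to[0,1]$ is arbitrary. Suppose that*
$$PA_\nu(\varphi)\ge\psi(PA^*_\nu)$$
*for every $\nu$ supported on two points, where $\liminf_{\kappa\downarrow0}\psi(\kappa)/\kappa^2\ge1$. Then $\varphi(x)=x$ for every $x$, and $\psi(\kappa)\le\kappa^2$ for every $\kappa\in(0,1)$.*

Thus, for instance-wise rules, the guarantee $\kappa^2$ cannot be raised at one level without being violated at another.

## 4 Learning by the pure accuracy on arbitrary sequences

An arbitrary sequence has no posterior. However, the proof of Lemma 2 uses only a few orthogonality relations, and a learner can enforce these directly.

Let $\mathcal G$ be a countable family of *groups* of rounds, with weights $w_g>0$ of sum at most one. It includes the group of all rounds. Each round belongs to finitely many groups, which are announced together with the experts' predictions. Groups may overlap. Including the groups $\{t\ge s\}$ covers all time intervals.

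With $r_t=y_t-f_t$, we use $H=m+2K+1$ *scores*:
$$\langle e_{t,i},r_t\rangle\quad(i\le m),\qquad \pm r_{t,k}\quad(k\le K),\qquad-\langle f_t,r_t\rangle . \tag{2}$$
Each of the first $m+2K$ has the form $\langle a,r_t\rangle$, with a vector $a$ that is known before $f_t$ is chosen.

**Algorithm 1** Defensive probability matching

For each group $g$, each score and each integer $j\ge1$, open an account with wealth $W=w_g/(Hj(j+1))$. It is *active* in round $t$ if $t\in g$ and $2^j\le2t$. In round $t$:

1. Let $u_t$ be the sum of $2^{-j}Wa$ over the active accounts of the first $m+2K$ scores. Let $c_t$ be the sum of $2^{-j}W$ over the active accounts of the last score.
2. Let $f_t$ be the Euclidean projection of $u_t/c_t$ onto $\Delta$, and draw $\hat y_t$ from $f_t$.
3. After seeing $y_t$, multiply the wealth of each active account by $1+2^{-j}z_t$, where $z_t$ is its score.

The work in round $t$ is polynomial in $m$, $K$, $\log t$ and the number of groups containing $t$.

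**Theorem 2** *There is an absolute constant $C$ with the following property. Against every environment, with probability at least $1-\beta$, Algorithm 1 satisfies*
$$PA(\hat y)\ \ge\ \Big(\max_iPA(e_i)\Big)_+^2-C\sqrt{\frac{\iota}{n\,G(p)}},\qquad \iota=\ln\frac{(m+K)\ln(4n)}{w_g\beta},$$
*simultaneously for all $N$ and all $g\in\mathcal G$. Here $n$ is the number of rounds of $g$ up to time $N$, and $p$ and the PA are computed on those rounds.*

The quantity $nG(p)$ lies between the number of examples outside the largest class and twice that number. Hence the bound remains useful under severe imbalance. The algorithm needs to know neither the horizon, nor the class distribution, nor the PA of the best expert.

## 5 Minimax analysis of learning by the pure accuracy

An online learner sees the entire past, so Theorem 1 does not apply to it. We now show that the square remains necessary, even with two classes and no subgroups.

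### 5.1 The attainable pure accuracy with an unknown horizon

**Theorem 3** *For $0<\kappa<1/2$,*
$$\kappa^2\le V(\kappa)\le\frac{2\kappa^2}{1-2\kappa}.$$
*For all sufficiently small $\kappa$, $V(\kappa)\le1.21\,\kappa^2$.*

In the hard streams, the frequency of one class declines in stages. To stay ahead of chance, the learner must keep lowering the frequency with which it predicts that class, and this frequency cannot fall below zero.

Telling the learner which class is the minority does not change the order. The same proof then gives the upper bound $4\kappa^2/(1-2\kappa)$.

### 5.2 The attainable pure accuracy with a known horizon

The streams behind Theorem 3 have lengths that range over a factor exponential in $1/\kappa$. It is natural to ask whether the square is caused by this uncertainty alone. It is not, although a known horizon does help. The amount is governed by the following inequality.

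**Lemma 3** *Let $0<\delta\le e^{-4}$, $\ell=\frac14\ln(1/\delta)$ and $\lambda=\delta^2\ell^3/26$. Let $\theta_1,\dots,\theta_N,p$ be a martingale with values in $[0,1]$, and put*
$$M=p-\frac1N\sum_t\theta_t,\qquad\Phi=\frac1N\sum_t(\theta_t-p-\delta)_+ .$$
*Then*
$$\mathbb E(M-\lambda)_++\delta\,\mathbb E\big[p\,\mathbf I\{\Phi\le\delta p\}\big]\ \ge\ \frac{\delta^{7/4}}{26}\,\mathbb Ep .$$

Informally, a martingale that almost always ends well below some of its earlier values must sometimes end well above its time average. We apply this to the conditional expectations of the final class frequency.

**Theorem 4** *There is an absolute constant $c>0$ such that, for all sufficiently small $\kappa$,*
$$c\,\kappa^2\ln^3(1/\kappa)\ \le\ V_{\rm hor}(\kappa)\ \le\ 4\kappa^2\lceil\log_2(1/\kappa)\rceil^3 .$$

The upper bound uses $\lceil\log_2(1/\kappa)\rceil$ experts and imbalanced streams, with minority frequency $O(\kappa\log(1/\kappa))$. The learner for the lower bound comes from the minimax theorem, and we do not claim that it is efficient.

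## 6 Conclusion

Removing random consistency makes the value of each prediction depend on the population around it. When that population is not fixed in advance, the price in the worst case is a square. Probability matching attains the square for any number of classes. For two classes it is the only instance-wise rule that does so, and for weak benchmarks it is nearly optimal among online learners that do not know the horizon.

Three questions remain open: the exact constant between $1$ and $1.21$ in Theorem 3, an efficient learner for Theorem 4, and uniqueness for more than two classes.

## Appendix: Proofs

### Proof of Lemma 1

We have $1-\langle p,q\rangle=\frac12\big(G(p)+G(q)+|p-q|^2\big)$. This is at least $G(p)/2$ and at least $\sqrt{G(p)G(q)}$. Since $|h|\le1$, we also have $\overline{|h-q|^2}\le G(q)$. The Cauchy–Schwarz inequality gives the displayed bound.

For the last claim take $u=y-p$, and use $A(h)-RA(h)=\overline{\langle h-q,y-p\rangle}$ and $\overline{|y-p|^2}=G(p)$. □

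### Proof of Lemma 2

For every classifier, $A(h)-RA(h)=\overline{\langle h-q,\eta-p\rangle}$. For $h=\eta$ we have $q=p$, so $PA(\eta)=\overline{|\eta-p|^2}/G(p)$. Lemma 1 with $u=\eta-p$ gives $|PA(h)|\le\sqrt{PA(\eta)}$. □

### Proof of Theorem 1

For $0<a<b<1$, put mass $p=a/(1-b+a)$ on $b$ and mass $1-p$ on $a$. The frequency of the class $1$ is then also $p$. By (1),
$$PA_\nu(\varphi)=\frac{2p(1-p)(b-a)(\varphi(b)-\varphi(a))}{p+(1-2p)q},\qquad q=p\varphi(b)+(1-p)\varphi(a). \tag{3}$$
The indicator of $b$ has PA equal to $b-a$, and probability matching has PA equal to $(b-a)^2$. Lemma 2 therefore gives $PA^*_\nu=b-a$.

Since $\psi$ is positive near zero, (3) shows that $\varphi$ is increasing on $(0,1)$. At a point $x$ where $\varphi$ is differentiable, take $a=x$ and let $b\downarrow x$. With $u(x)=\varphi(x)-x$, the hypothesis yields
$$\varphi'(x)\ge\frac{x+(1-2x)\varphi(x)}{2x(1-x)},\qquad\text{that is,}\qquad u'(x)\ge\frac{1-2x}{2x(1-x)}\,u(x).$$
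Thus $v(x)=u(x)/\sqrt{x(1-x)}$ has a nonnegative derivative almost everywhere. The singular part of its distributional derivative is also nonnegative, because $\varphi$ is increasing. Hence $v$ is nondecreasing.

From $0\le\varphi\le1$ we get
$$-\sqrt{x/(1-x)}\le v(x)\le\sqrt{(1-x)/x}.$$
So $v(0+)\ge0$ and $v(1-)\le0$, which forces $v=0$. This proves $\varphi(x)=x$ on $(0,1)$.

For the uniform distribution on $\{0,b\}$, the value $PA^*_\nu$ is positive, and it tends to zero with $b$ by Lemma 2. Thus $\varphi(0)<\varphi(b)=b$ for small $b$, so $\varphi(0)=0$. Likewise $\varphi(1)=1$. Finally, (3) with $b-a=\kappa$ gives $\psi(\kappa)\le\kappa^2$. □

### Proof of Theorem 2

**Step 1: the scores have small sums.** Let $\mu_t=1-\langle f_t,y_t\rangle$. Then $\|r_t\|_\infty=\mu_t$, so every score in (2) satisfies $|z_t|\le\mu_t\le1$. In particular, all wealths stay positive and $c_t>0$.

In round $t$ the total wealth changes by $\langle u_t-c_tf_t,\,y_t-f_t\rangle$. This is nonpositive by the defining property of the projection. Hence no account ever exceeds one.

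Fix $g$ and $N$. Let all sums run over the $n$ rounds of $g$ up to $N$, and put $S=\sum\mu_t$. An account with index $j$ is inactive in fewer than $2^j$ of these rounds. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$\sum z_t\le2^{-j}S+2^j\Big(1+\ln\frac{Hj(j+1)}{w_g\beta}\Big). \tag{4}$$

Consider also the $2K+1$ sampling errors $\langle f_t-\hat y_t,y_t\rangle$ and $\pm(\hat y_{t,k}-f_{t,k})$. Given everything before the draw of $\hat y_t$, each has mean zero, absolute value at most one, and variance at most $\mu_t$. For each of them, $\exp\sum(2^{-j}z_t-4^{-j}\mu_t)$ is therefore a supermartingale in $N$. By the maximal inequality and a union bound, with probability at least $1-\beta$ they also satisfy (4) for all $g$, $j$ and $N$.

Choose the smallest $j\ge1$ with $4^j\ge S/\iota$. Since $S\le n$ and $\iota\ge1$, the bracket in (4) is $O(\iota)$. So every score and every sampling error has average at most
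$$\varepsilon=C_1\big(\sqrt{S\iota}+\iota\big)/n, \tag{5}$$
where $C_1$ is an absolute constant.

**Step 2: the error is small relative to $G=G(p)$.** By Lemma 1 we may assume $nG\ge\iota$, since otherwise the claim is trivial for $C\ge2$. Put $B(h)=A(h)-RA(h)$ and $D=\overline{|f-p|^2}$. Then
$$B(f)=D+\overline{\langle f,r\rangle}-\langle p,\bar r\rangle\ge D-2\varepsilon,\qquad1-RA(f)=G+\langle p,\bar r\rangle\le G+\varepsilon. \tag{6}$$
It follows that $S/n=1-A(f)\le G+3\varepsilon$. Substituting this in (5) gives $\varepsilon\le C_2\sqrt{G\iota/n}$.

**Step 3: comparison with an expert.** Let $e$ be an expert with mean $q$, and put $\kappa=PA(e)_+$. By Lemma 1,
$$B(e)=\overline{\langle e-q,f-p\rangle}+\overline{\langle e,r\rangle}-\langle q,\bar r\rangle\le(1-RA(e))\sqrt{D/G}+2\varepsilon .$$
Thus $\kappa\le\sqrt{D/G}+4\varepsilon/G$. As $\kappa\le1$, this implies $D\ge\kappa^2G-8\varepsilon$.

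By (6) and the bounds on the sampling errors, $B(\hat y)\ge D-4\varepsilon$ and $1-RA(\hat y)\le G+2\varepsilon$. Therefore
$$B(\hat y)-\kappa^2(1-RA(\hat y))\ge-14\varepsilon .$$
Dividing by $1-RA(\hat y)\ge G/2$ gives $PA(\hat y)\ge\kappa^2-28\varepsilon/G$. □

### A limiting argument for Theorems 3 and 4

The hard streams consist of a fixed number of phases, whose lengths tend to infinity in fixed proportions. Within a phase, each label is a fresh Bernoulli variable with some mean $x$.

Suppose that the learner predicts $1$ in a fraction $h$ of the phase. By Azuma's inequality, with probability tending to one, the averages of $y_t$ and $\hat y_ty_t$ on the phase are $x+o(1)$ and $hx+o(1)$.

If a target is attainable, the learner also avoids failure at any fixed number of checkpoints with probability tending to one. Choose outcomes on which all these events hold, and pass to a subsequence along which the fractions $h$ converge. The limits lie in $[0,1]$ and satisfy the corresponding inequalities without error terms. We work with these limits.

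### Proof of Theorem 3

Theorem 2 gives $V(\kappa)\ge\kappa^2$. For the upper bounds, let $\lambda>0$ be attainable and fix $d\in(\kappa,1/2)$.

**Step 1: the stream.** Phase $0$ has fair labels. By exchanging the names of the classes after this phase if necessary, the environment ensures that the learner predicted $1$ in a fraction $q_0\le1/2$ of it. Define
$$p_0=\frac12,\qquad p_j=\frac{p_{j-1}-d}{1-d},$$
and stop at the first index $J$ with $p_J\le d$. Then $p_J>0$.

For $1\le j\le J$, phase $j$ has label mean $p_{j-1}-d$. Its length is chosen so that, at its end, the earlier phases form a fraction $p_j$ of the stream. The frequency of the class $1$ at that checkpoint is
$$p_jp_{j-1}+(1-p_j)(p_{j-1}-d)=p_j .$$

Expert $j$ predicts $1$ before phase $j$ and $0$ from then on. We include the complements of these experts, so that the pool is unaffected by the exchange of names. At checkpoint $j$, expert $j$ has $q=p_j$ and covariance $p_j(1-p_j)d$ with the labels. Its PA is therefore $d>\kappa$.

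**Step 2: the learner's budget.** Let $h_j$ be the learner's frequency of $1$ in phase $j$. At checkpoint $j$, let $q_j$ be its overall frequency of $1$ and $C_j$ its covariance with the labels. Then $C_0=0$, and (1) requires
$$C_j\ge\frac\lambda2\big(p_j+(1-2p_j)q_j\big),\qquad1\le j\le J. \tag{7}$$

We have $q_{j-1}-q_j=(1-p_j)(q_{j-1}-h_j)$. Decomposing the covariance between phase $j$ and the earlier rounds gives
$$C_j=p_jC_{j-1}+p_j(1-p_j)(q_{j-1}-h_j)d=p_j\big(C_{j-1}+d(q_{j-1}-q_j)\big).$$
Put $R_j=q_j+C_j/d$. Then $R_0\le1/2$ and $R_j\ge0$. Since $p_{j-1}-p_j=d(1-p_j)$, the last identity becomes
$$R_{j-1}-R_j=(p_{j-1}-p_j)\frac{C_j}{d^2p_j}. \tag{8}$$

Let $\gamma=\lambda/(2d^2)$. By (7), the right side of (8) is at least $\gamma(p_{j-1}-p_j)$. Summing gives $1/2\ge\gamma(1/2-d)$, or $\lambda\le2d^2/(1-2d)$. Now let $d\downarrow\kappa$.

Without the exchange of names, the class $1$ is the minority at every checkpoint and $R_0\le1$. This proves the remark after the theorem.

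**Step 3: the constant.** Substitute $q_j=R_j-C_j/d$ in (7). Together with (8), this gives
$$R_{j-1}\ge R_j+(p_{j-1}-p_j)\,\frac{\gamma}{1+\gamma d}\Big(1+\Big(\frac1{p_j}-2\Big)R_j\Big). \tag{9}$$
The right side is increasing in $R_j$. Read in the direction of increasing $p$, it is an Euler step of length at most $d$ for the equation
$$R'(p)=\gamma\big(1+(1/p-2)R(p)\big),$$
with $\gamma$ perturbed by $O(d)$.

Fix $\gamma=0.605$ and $a\in(0,1/2)$, and suppose that (9) holds for arbitrarily small $d$. Start from $R_j\ge0$ at the point $p_j$ nearest to $a$, and let $d\to0$. Comparison with the solution that vanishes at $a$ yields
$$\frac12\ge\frac\gamma2\int_{2a}^1s^{-\gamma}e^{-\gamma(1-s)}\,ds .$$
Let $a\downarrow0$ and keep three terms of the series of $e^{\gamma s}$. We obtain
$$1\ge\gamma e^{-\gamma}\Big(\frac1{1-\gamma}+\frac{\gamma}{2-\gamma}+\frac{\gamma^2}{2(3-\gamma)}\Big)>1.004,$$
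a contradiction.

So there is $d_0>0$ such that $1.21d^2$ is not attainable whenever $\kappa<d<d_0$. Letting $d\downarrow\kappa$ finishes the proof. □

### Proof of Lemma 3

**Step 1: continuous paths.** The claim depends only on the law of the sequence. By Skorokhod embedding, we may read the sequence off a continuous $[0,1]$-valued martingale $\theta(s)$ that alternates between *holds* and *moves*.

During hold $t$, we have $\theta(s)=\theta_t$ and a clock $a(s)$ increases continuously by $1/N$. During the next move the clock stands still, and $\theta(s)$ travels to the next term of the sequence. The process
$$M(s)=\int_0^s(\theta(s)-\theta(r))\,da(r)$$
is constant during holds and satisfies $dM=a\,d\theta$ during moves. It is a bounded martingale with final value $M$.

**Step 2: a rising floor.** Define a continuous nondecreasing *floor* $b$, starting at zero. During a hold, for as long as the gap $\theta-b$ exceeds $\delta$, the floor rises according to
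$$da=\delta^{3/2}\,b\,(\theta-b)^{-5/2}\,db, \tag{10}$$
understood in integrated form. At all other times it stays fixed. Clock time during which the floor stays fixed is called *idle*. During idle time, $\theta\le b+\delta$.

Let $g(b)\ge\delta$ be the gap at the moment when the floor passes the level $b$. Put
$$Q(b)=\exp\int_0^b\frac{db'}{g(b')},\qquad W=Q(b)\,(\theta-b).$$
Then $W$ is constant during holds, and $dW=Q\,d\theta$ during moves. Since $Q\le e^{1/\delta}$, the process $W$ is a bounded continuous martingale. It starts at $\theta_1$.

Let $T$ be the first time at which $W=0$ or $W=e^\ell\theta$, or the final time if there is none. Let $E_1$ be the event that $W(T)=e^\ell\theta(T)>0$. Let $E_2$ be the event that $T$ is the final time and $0<W(T)<e^\ell p$. Optional stopping gives
$$e^{-\ell}\,\mathbb Ep\le\mathbb E[\theta(T)\mathbf I_{E_1}]+\mathbb E[p\,\mathbf I_{E_2}]. \tag{11}$$
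Write $B$ for the floor at time $T$.

**Step 3: on $E_2$ we have $\Phi\le\delta p$.** Here $p>B$, so idle time contributes nothing to $\Phi$. For $g,z>0$ we have $(g-z)_+g^{-5/2}\le\frac12z^{-3/2}$. Apply this with $z=B-b+\delta$. By (10),
$$\Phi\le\delta^{3/2}\int_0^Bb\,\frac{\big(g(b)-(B-b+\delta)\big)_+}{g(b)^{5/2}}\,db\le\delta^{3/2}B\int_\delta^\infty\frac{dz}{2z^{3/2}}=\delta B\le\delta p .$$

**Step 4: on $E_1$ the value $M(T)$ is large.** Put $\vartheta=\theta(T)$. From
$$e^\ell=Q(B)(1-B/\vartheta)\le e^{B/\delta}$$
we get $\vartheta>B\ge\delta\ell$.

When the floor reached $B$, the martingale had some value $\theta'\ge B+\delta$, and $Q(B)(1-B/\theta')\le e^\ell$. Hence $\vartheta\ge\theta'\ge B+\delta$. So idle time contributes a nonnegative amount to $M(T)$.

For $0\le b\le B$, put $w=\vartheta-b$ and $v=w/g(b)$. By (10),
$$M(T)\ge\delta^{3/2}\int_0^Bb\,\frac{w-g}{g^{5/2}}\,db=\delta^{3/2}\int_0^B\frac b{w^{3/2}}\,v^{3/2}(v-1)\,db .$$
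For all $v\ge0$ we have $v^{3/2}(v-1)\ge(v-1)+(v-1)_+^{5/2}$. Therefore $M(T)\ge\delta^{3/2}(I_1+I_2)$, where
$$I_1=\int_0^B\frac{b\,(v-1)}{w^{3/2}}\,db,\qquad I_2=\int_0^B\frac{b\,(v-1)_+^{5/2}}{w^{3/2}}\,db .$$

To bound $I_1$, let $F(b)=\ln\big(Q(b)(1-b/\vartheta)\big)$. This function is continuous and piecewise smooth, with
$$F(0)=0,\qquad F(B)=\ell,\qquad F'=(v-1)/w .$$
Where $F'(b)<0$, the value $b+g(b)$ of the martingale exceeded $\vartheta$. At such a level, $e^{F(b)}$ is at most the value of $W/\theta$ at the moment when the floor passed $b$, and so $F(b)\le\ell$.

Thus $F$ cannot decrease while it is above $\ell$. As $F(B)=\ell$, we have $F\le\ell$ throughout. The function $\omega(b)=b/\sqrt w$ is increasing and vanishes at zero, so integration by parts gives
$$I_1=\int_0^B\omega F'\,db=\int_0^B(\ell-F)\,d\omega\ge0 .$$

To bound $I_2$, use Hölder's inequality:
$$\ell\le\int_0^B\frac{(v-1)_+}w\,db\le I_2^{2/5}\Big(\int_0^\vartheta\frac{db}{(b(\vartheta-b))^{2/3}}\Big)^{3/5}.$$
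The last integral equals $\vartheta^{-1/3}\,\Gamma(1/3)^2/\Gamma(2/3)$, which is less than $5.4\,\vartheta^{-1/3}$. Since $5.4^{3/2}<13$, we conclude that
$$M(T)\ge\frac{\delta^{3/2}\vartheta^{1/2}\ell^{5/2}}{13}. \tag{12}$$

**Step 5: conclusion.** On $E_1$, the bound $\vartheta\ge\delta\ell$ and (12) give $M(T)\ge2\lambda$. Since $\vartheta\le1\le\ell$, they also give
$$M(T)-\lambda\ge M(T)/2\ge\delta^{3/2}\vartheta/26 .$$
By optional stopping and Jensen's inequality,
$$\mathbb E(M-\lambda)_+\ge\frac{\delta^{3/2}}{26}\,\mathbb E[\theta(T)\mathbf I_{E_1}].$$
Combine this with Step 3 and (11), and use $e^{-\ell}=\delta^{1/4}$. □

### Proof of Theorem 4

**Upper bound.** Put $J=\lceil\log_2(1/\kappa)\rceil$ and $s=J\kappa$. Take $\kappa$ so small that $J\ge2$ and $J^2\kappa\le1/4$. Suppose that $\lambda=4J^3\kappa^2$ is attainable.

Mark $J$ consecutive windows at the start of the stream, each occupying a fraction $s$ of the horizon. Expert $i$ predicts $1$ exactly on window $i$.

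For $1\le j\le J$, environment $j$ uses the label mean $(i+1)\kappa$ on each window $i\le j$. On all remaining rounds it uses the mean
$$j\kappa+\frac{D_j}{1-js},\qquad D_j=s\kappa\sum_{i\le j}(j-1-i)=\frac{s\kappa\,j(j-3)}2 .$$
This mean lies in $[0,1]$, and the overall frequency of the class $1$ is $p=j\kappa\le s\le1/4$. Expert $j$ has PA equal to $2s\kappa/(p+s-2ps)>\kappa$.

Couple the environments so that they share the labels of their common windows and the learner's random bits. The learner's frequency $h_i$ of $1$ on window $i$ is then the same in all environments $j\ge i$. In environment $j$, let $h'$ be its frequency on the remaining rounds, so that $q\ge h'/2$. By (1) and the limiting argument,
$$s\kappa\sum_{i\le j}(i+1-j)h_i+h'D_j\ \ge\ \frac\lambda2\big(p+(1-2p)q\big)\ \ge\ \frac{\lambda\kappa}2+\frac{\lambda h'}8 .$$
Since $D_j\le\lambda/8$, it follows that
$$h_j\ge\alpha+\sum_{i\le j-2}(j-1-i)h_i,\qquad\alpha=\frac\lambda{2s}=2J^2\kappa .$$

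The recursion with equality has the solution $h_1=\alpha$ and $h_j=2^{j-2}\alpha$ for $j\ge2$. Its coefficients are nonnegative, so $h_J\ge2^{J-2}\alpha\ge J^2/2>1$. This is impossible.

**Lower bound.** Put $\delta=\kappa/12$ and let $\lambda$ be as in Lemma 3. For small $\kappa$, we have $\lambda\le\delta$ and
$$4\lambda<\delta^{7/4}/26. \tag{13}$$
We show that $\lambda$ is attainable. This suffices, because $\lambda$ has order $\kappa^2\ln^3(1/\kappa)$.

Fix $m$, $\pi$ and a large $N$. Let $\mathcal S$ be the finite set of sequences of advice and labels with $\pi\le p\le1/2$ and $\max_iPA(e_i)\ge\kappa$. A *strategy* $h$ assigns a number $h_t\in[0,1]$ to each history of past labels and past and current advice. Define its payoff on a sequence as
$$U(h)=\overline{h(y-p-\lambda)}-\lambda p .$$
For $p\le1/2$, the denominator in (1) is at least $p$ and at least $q/2$. Hence
$$(p+q)/3\le p+(1-2p)q\le p+q. \tag{14}$$

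In particular, $U(h)\ge0$ implies $PA(h)\ge2\lambda$. Drawing $\hat y_t$ from $h_t$ changes the numerator and denominator of (1) by $o(1)$ with probability tending to one, uniformly over environments, by Azuma's inequality. The denominator is at least $\pi$. It is therefore enough to find one strategy with $U\ge0$ on all of $\mathcal S$.

The payoff is affine in the strategy, which ranges over a finite-dimensional cube. By the minimax theorem, it suffices to show that $\max_h\mathbb EU(h)\ge0$ for every distribution on $\mathcal S$.

Fix such a distribution. Let $x_t$ and $\theta_t$ be the conditional expectations of $y_t$ and $p$ given the history in round $t$. Then $\theta_1,\dots,\theta_N,p$ is a martingale, and
$$\max_h\mathbb EU(h)=\mathbb EZ-\lambda\,\mathbb Ep,\qquad Z=\overline{(x-\theta-\lambda)_+}.$$
Suppose, for a contradiction, that $\mathbb EZ<\lambda\mathbb Ep$.

Let $\xi$ be the largest value of $\big|\overline{e(y-x)}\big|$ over the experts and the constant predictor $e=1$. Each of these is an average of bounded martingale differences. So $\mathbb E\xi\le(m+1)/\sqrt N\le\lambda\pi$ for large $N$, whatever the distribution. Consequently
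$$\mathbb E(Z+\xi)\le2\lambda\,\mathbb Ep. \tag{15}$$

We now bound the two terms of Lemma 3. First, $p\le\bar x+\xi$ gives
$$(M-\lambda)_+\le Z+\xi .$$
Second, by (1) and (14), some expert satisfies $\overline{e(y-p-2\delta)}\ge2\delta p$. Hence $\overline{(x-p-2\delta)_+}\ge2\delta p-\xi$. As $\lambda\le\delta$, this implies $\Phi\ge2\delta p-Z-\xi$, and so
$$\delta p\,\mathbf I\{\Phi\le\delta p\}\le Z+\xi .$$

Lemma 3 and (15) now give $\delta^{7/4}\,\mathbb Ep/26\le4\lambda\,\mathbb Ep$. Since $\mathbb Ep\ge\pi>0$, this contradicts (13). □
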